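# Zero-Margin Token Selection in Jointly Trained Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed prediction head, softmax attention learns a max-margin separator of tokens. When the head is trained as well, Tarzanagh, Li, Zhang and Oymak found a relaxed limit, in which only the support vectors of the head keep their token margin. We show that this relaxation can destroy generalization. We construct a distribution with two tokens per input, clean labels, constant margins and arbitrarily small noise, on which joint training fits the sample and misclassifies over 99% of test inputs. Freezing the attention at zero, or the head at the true classifier, gives zero test error. The failure occurs for the regularization path, for vanishing weight decay, and for gradient descent from zero, and we compute the limiting error exactly. We also locate where it begins. The joint regularization path converges to a family of SVMs indexed by the ratio of the two norms. Below a sharp threshold on this ratio, the test error obeys a dimension-free bound. Above it, the sample size may have to grow linearly with the dimension.

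## 1 Introduction

Support vector machines have become a standard description of what attention learns [1–4]. For the model $f(X)=v^\top X^\top\mathbb S(Kp)$ with a fixed head $v$, the attention weights $p$ separate the selected tokens from the others with maximum margin [1]. This description is attractive because a large margin yields a test error bound that does not depend on the dimension.

In practice the head is also trained. For this case, [1, Theorem 6] identifies a *relaxed* SVM. Inputs that are support vectors of the head must select their token with margin one, while the other inputs need only margin zero. The statistical effect of the relaxation was not examined there, and later work showed that joint training generalizes in signal-plus-noise models when the signal is strong enough [5]. This leaves a basic question.

> **Q:** Does jointly trained attention keep the generalization guarantee of a max-margin classifier?

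We show that it does not. In high dimension, training can satisfy a constraint partly by fitting the noise of that input, so a fresh input falls slightly short of the same constraint. Falling slightly short of margin one is harmless. Falling short of margin zero selects the wrong token. Our contributions are the following.

- **The joint limit depends on the ratio of the norms (Sec. 2).** If $\|v\|/\|p\|\to\rho$ along the regularization path, the token margin required of an input drops by $\rho$ times its slack in the label SVM (Theorem 1). Small and large $\rho$ give the max-margin and relaxed solutions, respectively. Vanishing weight decay gives $\rho=\infty$.

- **Joint training can be far worse than chance (Sec. 3).** We give an easily separable distribution on which the limiting test error exceeds 99% when the dimension is about ten times the sample size $n$ (Theorem 2). Gradient descent from zero first has zero test error and then converges to the same large error. Normalized gradient descent can get there in $O(n^2\log^3 n)$ steps (Theorem 3).

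- **The failure is general and the bounds are tight (Sec. 4).** Whenever the zero-margin constraints are needed on finitely many input patterns, small high-dimensional noise makes attention fail on one of them (Theorem 4). We determine the exact worst-case threshold on $\rho$. Above it, barring ties, the worst-case error is $\min(1,d/n)$ up to logarithmic factors, for fixed margins and sequence length (Theorem 5).

Section 5 covers related work and Section 6 discusses limitations. All proofs are in the appendix.

### 1.1 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Norms are Euclidean, $\mathbb S$ is the softmax, and $\Phi$ is the standard normal distribution function. We set $\infty\cdot0=0$.

**Problem definition.** Input $i\in[n]$ has a label $Y_i\in\{\pm1\}$, tokens $x_{it}\in\mathbb R^d$ and keys $k_{it}\in\mathbb R^d$ for $t\in[T]$. These form the rows of $X_i$ and $K_i$. With $\ell(x)=\log(1+e^{-x})$, the training risk and test error are
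$$
\mathcal L(v,p)=\frac1n\sum_{i=1}^n\ell\big(Y_i\,v^\top X_i^\top\mathbb S(K_ip)\big),\qquad \mathrm{Err}(v,p)=\mathbb P\big(Yf(X)\le0\big).
$$
The model ignores token order, so we list the relevant token first. Put $y_{it}=Y_ix_{it}$, and $a_{it}=k_{i1}-k_{it}$ for $t\ge2$. The *label margin* and *token margin* are
$$
\Gamma=\max_{\|v\|\le1}\min_i\,y_{i1}^\top v,\qquad \Xi=\max_{\|p\|\le1}\min_{i,\,t\ge2}a_{it}^\top p .
$$
When positive, they are attained at unique unit vectors $v^{\rm mm}$ and $p^{\rm mm}$. The *slack* of input $i$ is $\delta_i=y_{i1}^\top v^{\rm mm}-\Gamma$. The support vectors of the head are $\mathcal S=\{i:\delta_i=0\}$.

**Optimization.** A *path with ratio* $\rho\in[0,\infty]$ is a sequence of global minimizers of $\mathcal L$ over $\|v\|\le r$, $\|p\|\le R$, where $r,R\to\infty$ and $r/R\to\rho$. Gradient descent (GD) updates $v$ and $p$ simultaneously with a constant stepsize $\eta$. Normalized gradient descent (NGD) first divides each of the two gradients by its norm, and leaves a block unchanged if its gradient is zero. Limits along paths and iterations are taken with the sample fixed.

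## 2 Joint Regularization Path and the Ratio of Norms

We work in the favorable case where the relevant tokens are unambiguous.

**Assumption A (Relevant Tokens).**

1. $\Gamma>0$ and $\Xi>0$.
2. $y_{it}^\top v^{\rm mm}<\Gamma$ for all $i$ and $t\ge2$. Moreover, $v^{\rm mm}$ is the only $v$ with $\|v\|\le1$ and $\min_i\max_t y_{it}^\top v\ge\Gamma$.
3. $v^{\rm mm}=\sum_{i\in\mathcal S}\nu_iy_{i1}$ for some $\nu_i>0$.

Condition 2 holds if $\|x_{it}\|<\Gamma$ for all $t\ge2$. Condition 3 is the usual nondegeneracy of the label SVM. Consider the problem
$$
(\Xi_\rho,p^\rho)=\arg\max_{\theta,\ \|p\|\le1}\ \theta\quad\text{subject to}\quad a_{it}^\top p\ge(\theta-\rho\delta_i)_+\ \text{ for all } i\in[n],\ t\ge2. \tag{$\rho$-SVM}
$$
Its solution is unique, with $\|p^\rho\|=1$ and $\Xi_\rho\ge\Xi$ (Appendix A). We have $p^0=p^{\rm mm}$, and $p^\infty$ is the direction of the relaxed SVM of [1].

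**Theorem 1 (Joint Regularization Path).** *Under Assumption A, every path with ratio $\rho\in[0,\infty]$ satisfies $v/r\to v^{\rm mm}$ and $p/R\to p^\rho$. As $\chi\downarrow0$, the minimizers of $\mathcal L+\chi(\|v\|^2+\|p\|^2)$ form a path with ratio $\infty$.*

To see where the constraints come from, suppose input $i$ has normalized token margin $z>0$. Its imperfect selection adds about $e^{-r\Gamma}e^{-R(z+\rho\delta_i)}$ to the loss. Slack in the label margin therefore substitutes for token margin at the rate $\rho$.

Unlike [1, Theorem 6], Theorem 1 does not assume that the softmax saturates. That theorem also leaves the relative growth of $r$ and $R$ unspecified. Section 3.1 shows that a condition on this growth is necessary.

## 3 Failure of Generalization on Separable Data

Write $\mathbb R^d=\mathbb Re_0\oplus\mathbb R^2\oplus\mathbb R^m$ with $m\ge2$. The keys are $k=Wx$, where $W$ is the projection that deletes the coordinate $e_0$. Both $v$ and $p$ range over all of $\mathbb R^d$.

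**Definition 1 (Two-Group Distribution).** Fix $\varepsilon\in(0,1)$, $\sigma>0$, and linearly independent $\mu_1,\mu_2\in\mathbb R^2$ with $\mu_1^\top\mu_2<0$. Independently draw a group, a uniform label $Y$, and a vector $\zeta$ uniform on the sphere of radius $\sigma$ in $\mathbb R^m$. The two tokens are as follows.

| Group | Probability | Relevant token | Other token |
|---|---|---|---|
| rare | $\varepsilon$ | $7Ye_0+\mu_1$ | $5Ye_0$ |
| common | $1-\varepsilon$ | $37Ye_0+\mu_2+\zeta$ | $-Ye_0$ |

A sample is *regular* if it contains a common input and rare inputs of both labels.

This is an easy learning problem. The head $e_0$ with uniform attention classifies the whole distribution with margin $6$. A single vector in $\mathbb R^2$ selects every relevant token, with a margin independent of $m$ and $\sigma$.

Let $u$ be the point of smallest norm in the convex hull of the training noise vectors $\zeta_i$. Define
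$$
\hat\kappa=\frac{\sqrt m\,\|u\|}{\sigma},\qquad \beta=\frac{-\mu_1^\top\mu_2}{\|\mu_2\|^2+\|u\|^2},\qquad P=\mu_1+\beta(\mu_2+u),\qquad \rho_c=\frac{\|P\|}{30}.
$$
Let $\Phi_m$ be the distribution function of one coordinate of $\sqrt m\,\zeta/\sigma$. It is continuous and converges uniformly to $\Phi$.

### 3.1 Test error of the regularization path

**Theorem 2 (Exact Test Error).** *A regular sample satisfies Assumption A. Along any path with ratio $\rho$, the training loss tends to zero and the following hold.*

*(a) If $\rho\ge\rho_c$, then $p^\rho=P/\|P\|$. If also $u\neq0$, then $\mathrm{Err}\to(1-\varepsilon)\Phi_m(\hat\kappa)$.*

*(b) If $\rho>\rho_c$ and $0$ lies in the interior of $\mathrm{conv}\{\zeta_i\}\subset\mathbb R^m$, then $\mathrm{Err}\to0$.*

*(c) If $\rho<\rho_c$, then $p^\rho$ has token margin at least $(1-\rho/\rho_c)\Xi$ on the sample. If this exceeds $2\sigma$, then $\mathrm{Err}\to0$.*

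The quantity $\hat\kappa$ is the margin of a perceptron on random patterns, whose limit was found by Gardner [13–15]. For $\alpha\in(0,2)$, let $\kappa(\alpha)>0$ solve $\alpha\,\mathbb E(g+\kappa)_+^2=1$, where $g\sim N(0,1)$.

**Corollary 1 (Learning Curve).** *Fix $\varepsilon,\mu_1,\mu_2$ and $\rho>\|\mu_1\|/30$. Let $n,m\to\infty$ with $(1-\varepsilon)n/m\to\alpha$. For any noise levels $\sigma>0$, the limiting error of the path converges in probability to*
$$
\begin{cases}(1-\varepsilon)\,\Phi(\kappa(\alpha)) & \text{if } 0<\alpha<2,\\ 0&\text{if }\alpha>2.\end{cases}
$$

The curve does not depend on $\sigma$, so reducing the noise does not help. The common group is classified worse than chance for every $\alpha<2$, and the error then jumps to zero. Since $\kappa(\alpha)^2\ge1/\alpha-1$, the choice $\varepsilon=0.005$ and $m=10n$ gives error at least $0.995\,\Phi(3)>0.99$. For $\|\mu_1\|=1$, this covers both $r=R$ and vanishing weight decay.

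**Comparison with [1, Theorem 6].** On $\mathcal S$, giving weight $s$ to the relevant tokens yields label margin $7-2(1-s)$. The label-margin assumption of [1] therefore holds on $\mathcal S$. For $\rho<\rho_c$ the softmax also saturates, yet $p^\rho\ne p^\infty$, because $p^\infty$ has zero margin on some common input. Thus the conclusion of that theorem holds here exactly when $\rho\ge\rho_c$.

Saturation on the training set does not prevent the failure. Take $\rho_k\uparrow\rho_c$, and choose a sufficiently late point on a path with each ratio $\rho_k$. These points form a path with ratio $\rho_c$. On it, every training input gives its relevant token a weight tending to one, while Theorem 2(a) still applies.

### 3.2 Test error of gradient descent

The problem is nonconvex, so its global minimizers need not describe training. On this distribution, however, gradient descent ends with the same error.

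**Theorem 3 (Gradient Descent Loses Generalization).** *Let $\|\mu_1\|=\|\mu_2\|=1$, $\mu_1^\top\mu_2=-1/2$ and $\sigma^2\le1/(16\log 2n)$. Take a regular sample in which at least half the inputs are common and $u\ne0$. Run GD or NGD from $v=p=0$ with $0<\eta\le0.1$.*

*(a) The training error is zero at every step $t\ge1$, and the training loss tends to zero.*

*(b) $\mathrm{Err}=0$ for $1\le t\le1/(20\eta\sigma^2)$.*

*(c) $\mathrm{Err}\to(1-\varepsilon)\Phi_m(\hat\kappa)$ as $t\to\infty$.*

*(d) There is an absolute constant $C$ such that, for NGD and every $\tau\in(0,1)$,*
$$
\mathrm{Err}\ge(1-\varepsilon)\,\Phi_m\big((1-\tau)\hat\kappa\big)\qquad\text{for all}\quad t\ge\frac{C\,m^2\log n}{\eta\,\tau^2\sigma^4\hat\kappa^4}.
$$

For example, take $\varepsilon=0.005$, $m=10n$, $\sigma^2=1/(16\log 2n)$, $\eta=0.1$ and $\tau=0.05$. With probability tending to one, NGD has zero test error after its first step, and test error above $0.99$ from step $O(n^2\log^3n)$ onward.

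The failure comes from training both blocks. If $p$ is frozen at zero, the same proof gives zero test error for all $t\ge1$. If $v$ is frozen at $e_0$, the regularization path converges in direction to $p^{\rm mm}$ [1, Theorem 1]. That direction has token margin at least $1/2-2\sigma>0$ on the whole distribution.

## 4 Generality and Tightness of the Lower Bound

### 4.1 Zero-margin constraints fail whenever they are needed

Take any finite set of labeled inputs, called *patterns*, that satisfies Assumption A and contains a pattern outside $\mathcal S$. Delete the zero-margin constraints from the relaxed SVM, and record how well the solution meets them anyway:
$$
p^{\mathcal S}=\arg\min\{\|p\|: a_{it}^\top p\ge1\ \text{ for } i\in\mathcal S,\ t\ge2\},\qquad \omega=\min_{i\notin\mathcal S,\,t\ge2}a_{it}^\top p^{\mathcal S}.
$$
A *noisy copy* of a pattern appends to each key an independent vector, uniform on the sphere of radius $\sigma$ in $\mathbb R^m$. Its tokens are padded with zeros. Fix a positive number of training copies of each pattern, and compute $p^\infty$ on these copies.

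**Theorem 4 (Arbitrary Patterns).** *There is $\sigma_0>0$, depending only on the patterns, such that the following hold for $0<\sigma<\sigma_0$.*

*(a) If $\omega>0$, then $p^\infty$ selects the relevant token of every noisy copy of every pattern.*

*(b) If $\omega<0$, then there is a pattern on whose fresh noisy copy $p^\infty$ ranks a wrong token strictly above the relevant one, with probability tending to one as $m\to\infty$.*

Apart from the boundary case $\omega=0$, the relaxed SVM generalizes in this limit exactly when its zero-margin constraints could have been omitted.

### 4.2 The worst-case threshold and error rate

Call a distribution *$(B,\Gamma_0,\Xi_0)$-separable* if, almost surely, tokens and key differences have norm at most $B$, and fixed unit vectors attain label margin $\Gamma_0$ and token margin $\Xi_0$. Put $\delta_{\max}=\max_i\delta_i$. Let $\mathrm{Tie}$ be the probability that a test input has $\min_{t\ge2}a_t^\top p^\rho=0$. This is zero, for example, when the key differences have densities.

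**Theorem 5 (Sharp Threshold).** *Fix $\tau\in(0,1)$ and draw $n\ge2$ inputs from a $(B,\Gamma_0,\Xi_0)$-separable distribution. With probability at least $1-1/n$, if the sample satisfies Assumption A, then every path obeys (a) and (b) with an absolute constant $C$.*

*(a) If $\rho\,\delta_{\max}\le(1-\tau)\Xi_0$, then*
$$
\limsup\mathrm{Err}\le\frac{C\log^2(nT)}n\Big(\frac{B^2}{\Gamma_0^2}+\frac{TB^2}{\tau^2\Xi_0^2}\Big).
$$

*(b) For every $\rho$,*
$$
\limsup\mathrm{Err}\le\frac{C\log^2(nT)}n\Big(\frac{B^2}{\Gamma_0^2}+Td\Big)+\mathrm{Tie}.
$$

*(c) Conversely, for all $n,m\ge2$ there is a $(41/\tau,7,1)$-separable distribution with $T=2$ and $d=m+3$ for which the following holds with probability at least $1-4e^{-\min(n,m)/6}$. Assumption A is satisfied, and every path with $\rho\,\delta_{\max}\ge(1+\tau)\Xi_0$ has*
$$
\mathrm{Tie}=0,\qquad \lim\mathrm{Err}\ge\tfrac14\min(1,m/n).
$$

Dimension-free guarantees in terms of the margins therefore hold below $\rho=\Xi_0/\delta_{\max}$, and cannot be extended to any larger multiple of this value.

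## 5 Related Work

**Attention Mechanism.** Max-margin token selection and the relaxed SVM are due to [1]. Later work treats self-attention [2], global convergence and rates [3], and mirror descent [4]. The last of these includes a joint regularization path that converges to the full max-margin solution. Benign overfitting of attention is studied in [5, 6].

The closest lower bound we know is that of Magen et al. [5]. They show that a jointly optimized max-margin attention model has test error at least $1/16$ when a constant fraction of labels is flipped and the signal-to-noise ratio is $O(1/\sqrt n)$. Our lower bound needs no label noise, allows any signal-to-noise ratio, and gives error close to one.

**Implicit Regularization.** Theorem 1 uses the comparison method for regularization paths [7], as does [1]. For linear models, gradient descent has the same limit as the path [8]. Nacson et al. [9] show that the limits of non-homogeneous models involve the relative scaling of their parts. Lyu et al. [10] construct homogeneous models that lose generalization late in training, because the early and late phases have different implicit biases. Here the late phase has no token margin on most inputs. The potential argument in Theorem 3 is of the kind used in Blackwell approachability [19].

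**Memorization and Unequal Margins.** Sagawa et al. [11] show that a linear max-margin classifier can memorize a minority group through noise coordinates. Kini et al. [12] analyze SVMs whose margins are deliberately chosen to differ between groups. Our construction uses the same memorization effect. In our setting the unequal margins arise from training itself, and the group that suffers can be almost the entire population.

## 6 Discussion

The relaxed SVM of [1] cannot be strengthened to give a positive token margin on every input, and the missing margin can cost a factor of the dimension in sample complexity. On the regularization path, keeping the head small relative to the attention weights restores the max-margin guarantee.

Our results have several limits. Theorem 1 requires Assumption A, and the key map is fixed throughout. Theorem 3 concerns the constructed distribution. For unnormalized GD, it gives no bound on when the failure appears. The upper bound in Theorem 5(b) does not control ties. We have not examined whether the effect occurs in deep transformers trained on real data.

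---

**Roadmap.** Appendix A proves Theorem 1. Appendix B proves the results on the two-group distribution. Appendix C proves Theorems 4 and 5. Constants $c,C>0$ may change between lines. They may depend on the sample unless they are called absolute.

## A Addendum to Section 2

### A.1 Preliminaries

The pair $(\Xi,p^{\rm mm})$ is feasible for ($\rho$-SVM). Since $\mathcal S\ne\emptyset$, the level $\theta$ is bounded above, so a maximum $\Xi_\rho\ge\Xi$ exists. If $(\theta,p)$ is feasible and $\|p\|<1$, then $(\theta+\vartheta\Xi,\,p+\vartheta p^{\rm mm})$ is feasible for small $\vartheta>0$. The optimal vectors thus form a convex subset of the unit sphere, which must be a single point.

For a pair $(v,p)$, put $s_i=\mathbb S(K_ip)$, $q_i=1-s_{i1}$ and $z_i=\min_{t\ge2}a_{it}^\top p$. Then
$$
\tfrac12e^{-(z_i)_+}\le q_i\le Te^{-z_i},\qquad s_{i1}\le e^{z_i}. \tag{1}
$$
The signed output is
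$$
M_i=Y_if(X_i)=y_{i1}^\top v-D_i,\qquad D_i=\sum_{t\ge2}s_{it}(y_{i1}-y_{it})^\top v.
$$
Both $\ell(M)$ and $|\ell'(M)|$ are at most $e^{-M}$. For $M\ge0$ we also have $\ell(M)\ge e^{-M}(1-e^{-M})$ and $|\ell'(M)|\ge e^{-M}/2$.

### A.2 Proof of Theorem 1

**Step 1: The head converges.** The competitor $(rv^{\rm mm},Rp^{\rm mm})$ has loss at most $e^{-r(\Gamma-o(1))}$. Hence the minimizer satisfies
$$
\min_iM_i\ge r(\Gamma-o(1)). \tag{2}
$$
Since $M_i\le\max_ty_{it}^\top v$, Assumption A(2) gives $v/r\to v^{\rm mm}$. Eventually, therefore, $y_{it}^\top v\le r(\Gamma-c)$ for $t\ge2$. Together with (2), this forces $s_{i1}\ge c$. We obtain
$$
z_i\ge-C,\qquad crq_i\le D_i\le Crq_i . \tag{3}
$$
The bounds on $D_i$ hold for this $v$ with any attention weights.

We claim that, for every $\vartheta\in(0,1)$ and every $i$ with $\rho\delta_i<\infty$,
$$
q_i\le\exp\big(-R[(1-\vartheta)\Xi_\rho-\rho\delta_i]+o(R)\big). \tag{4}
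$$
Given the claim, (1) and (3) show that every limit point of $p/R$ is feasible at level $\Xi_\rho$. Uniqueness then gives $p/R\to p^\rho$.

To prove (4), we compare with $p'=R((1-\vartheta)p^\rho+\vartheta p^{\rm mm})$. This vector has norm at most $R$ and satisfies
$$
q_i'\le T\exp\big(-R[(1-\vartheta)(\Xi_\rho-\rho\delta_i)_++\vartheta\Xi]\big). \tag{5}
$$

**Step 2: The case $\rho<\infty$.** Keep $v$ fixed and set $\gamma_i=y_{i1}^\top v=r\Gamma+R\rho\delta_i+o(R)$. By convexity of $\ell$, the excess loss $F_i=\ell(\gamma_i-D_i)-\ell(\gamma_i)$ obeys
$$
\tfrac12e^{-\gamma_i}D_i\le F_i\le e^{-\gamma_i+D_i}D_i .
$$
At $p'$ we have $D_i'\to0$, by (5) and $r=O(R)$. Also $\rho\delta_i+(1-\vartheta)(\Xi_\rho-\rho\delta_i)_+\ge(1-\vartheta)\Xi_\rho$. The $F_j$ are nonnegative, so optimality of $p$ gives
$$
c\,rq_i\,e^{-\gamma_i}\le F_i\le\sum_jF_j'\le r\exp\big(-r\Gamma-R(1-\vartheta)\Xi_\rho+o(R)\big).
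$$
This is (4).

**Step 3: The case $\rho=\infty$.** An error of size $o(r)$ in $\gamma_i$ may now exceed $R$, so we need a more accurate competitor for the head. Let $v^\circ$ minimize $G(w)=\sum_{i\in\mathcal S}e^{-y_{i1}^\top w}$ over $\|w\|\le r$.

From $G(v^\circ)\le ne^{-r\Gamma}$ we get $y_{i1}^\top v^\circ\ge r\Gamma-\log n$ on $\mathcal S$. Assumption A(3) gives $\Gamma\sum_i\nu_i=1$ and
$$
\sum_{i\in\mathcal S}\nu_i(y_{i1}^\top v^\circ-r\Gamma)=\langle v^{\rm mm},v^\circ\rangle-r\le0 .
$$
Thus $y_{i1}^\top v^\circ=r\Gamma+O(1)$ on $\mathcal S$, and $v^\circ/r\to v^{\rm mm}$. In particular, the probabilities $\pi_i=e^{-y_{i1}^\top v^\circ}/G(v^\circ)$ are bounded below by a positive constant.

First-order optimality of $v^\circ$ gives $\sum_{\mathcal S}\pi_iy_{i1}^\top(v^\circ-v)\ge0$. By Jensen's inequality and (3),
$$
\sum_{i\in\mathcal S}e^{-M_i}=G(v^\circ)\sum_{i\in\mathcal S}\pi_ie^{y_{i1}^\top(v^\circ-v)+D_i}\ge G(v^\circ)\exp\Big(cr\max_{i\in\mathcal S}q_i\Big).
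$$
By (2), $n\mathcal L(v,p)$ is eventually at least $1-e^{-r\Gamma/2}$ times the left side.

At $(v^\circ,p')$, an input outside $\mathcal S$ has signed output at least $r(\Gamma+\delta_i-o(1))$. Using (5) on $\mathcal S$, we get
$$
n\mathcal L(v^\circ,p')\le G(v^\circ)\Big[\exp\big(Cre^{-R(1-\vartheta)\Xi_\infty}\big)+e^{-cr}\Big].
$$
Comparing the two bounds and taking logarithms yields
$$
\max_{i\in\mathcal S}q_i\le Ce^{-R(1-\vartheta)\Xi_\infty}+Ce^{-cr}.
$$
Since $r/R\to\infty$, this is (4).

**Step 4: Weight decay.** As $\chi\downarrow0$, the loss of the minimizer tends to zero. Hence $N=(\|v\|^2+\|p\|^2)^{1/2}\to\infty$. Comparison with $(\sqrt{N^2-N}\,v^{\rm mm},\sqrt N\,p^{\rm mm})$ gives $\min_iM_i\ge N(\Gamma-o(1))$. On the other hand, Assumption A(2) implies $\min_iM_i\le\Gamma\|v\|$.

It follows that $\|v\|/N\to1$, so $\|p\|=o(\|v\|)$. As in Step 1, $v/\|v\|\to v^{\rm mm}$. For $i\in\mathcal S$, the bound $M_i\ge\|v\|(\Gamma-o(1))$ then forces $q_i\to0$, so $\|p\|\to\infty$. Finally, $(v,p)$ solves the constrained problem with $r=\|v\|$ and $R=\|p\|$. ∎

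## B Addendum to Section 3

### B.1 Preliminaries

Since $T=2$, each input has one key difference: $a_i=\mu_1$ if it is rare, and $a_i=\mu_2+\zeta_i$ if it is common. Let $\mathcal C$ be the set of common training inputs. Write
$$
v=he_0+v'\ \ (v'\perp e_0),\qquad z_i=a_i^\top p,\qquad s_i=\frac1{1+e^{-z_i}},\qquad w_i=\frac{|\ell'(M_i)|}n .
$$
Define
$$
(\phi_i,\ g_i)=\begin{cases}(5+2s_i,\ \ 2h+Y_ia_i^\top v')&\text{for rare } i,\\ (38s_i-1,\ \ 38h+Y_ia_i^\top v')&\text{for common } i.\end{cases}
$$
Then $M_i=h\phi_i+s_iY_ia_i^\top v'$, and the same formula applies to test inputs. Differentiation gives
$$
-\partial_h\mathcal L=\sum_iw_i\phi_i,\qquad -\nabla_{v'}\mathcal L=\sum_iw_is_iY_ia_i,\qquad -\nabla_p\mathcal L=\sum_iw_is_i(1-s_i)g_i\,a_i. \tag{6}
$$

By the definition of $\beta$, every $\zeta\in\mathbb R^m$ satisfies
$$
(\mu_2+\zeta)^\top P=\beta\,(\zeta^\top u-\|u\|^2). \tag{7}
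$$
Minimality of $u$ gives $\zeta_i^\top u\ge\|u\|^2$, so $a_i^\top P\ge0$ on $\mathcal C$. Taking $\zeta=u$ shows that $P$ is the projection of $\mu_1$ onto $(\mu_2+u)^\perp$. Hence $\mu_1^\top P=\|P\|^2$ and $0<\|P\|\le\|\mu_1\|$. We will also use that $\mu_2+u$ is a convex combination of the $a_i$ with $i\in\mathcal C$.

### B.2 Proof of Theorem 2

The rare inputs have $y_{i1}=7e_0\pm\mu_1$, with both signs present. Averaging the two constraints shows that $\Gamma=7$ and $v^{\rm mm}=e_0$, and gives Assumption A(3). The set $\mathcal S$ consists of the rare inputs, and $\delta_i=30$ on $\mathcal C$. The other tokens have norms $5$ and $1$, which gives A(2). Linear independence of $\mu_1,\mu_2$ gives $\Xi>0$.

Thus Theorem 1 applies, and the loss tends to zero by (2). Since $v/r\to e_0$, rare test inputs are eventually classified correctly. A common test input with key difference $a$ is eventually correct if $a^\top p^\rho>0$, and eventually wrong if $a^\top p^\rho<0$.

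**Part (a).** Every feasible pair $(\theta,p)$ has $(\mu_2+u)^\top p\ge0$, so
$$
\theta\le\mu_1^\top p\le P^\top p\le\|P\|.
$$
For $\rho\ge\rho_c$, the pair $(\|P\|,P/\|P\|)$ is feasible and therefore optimal. If $u\ne0$, then (7) and bounded convergence give
$$
\mathrm{Err}\to(1-\varepsilon)\,\mathbb P(\zeta^\top u<\|u\|^2)=(1-\varepsilon)\Phi_m(\hat\kappa).
$$

**Part (b).** Eventually all $g_i>0$. By (6), $-\nabla_p\mathcal L$ then has positive inner product with $p^{\rm mm}$, so it is nonzero. Optimality on the ball implies
$$
p=\sum_i\lambda_ia_i,\qquad \lambda_i>0\ \text{ proportional to }\ w_is_i(1-s_i)g_i.
$$
Let $\Lambda_{\mathcal S}$ and $\Lambda_{\mathcal C}$ be the sums of $\lambda_i$ over the two groups. Since $p/R\to P/\|P\|$ and $\mu_1,\mu_2$ are independent, $\Lambda_{\mathcal C}/\Lambda_{\mathcal S}\to\beta>0$.

Let $j$ minimize $z_i$ over $\mathcal C$. By (3), $z_j$ is bounded below. Suppose that $z_j\to\infty$ along a subsequence. Then $M_i=37r+o(r)$ on $\mathcal C$, while $M_i=7r+o(r)$ and $z_i=R\|P\|+o(R)$ on $\mathcal S$. Since $\rho>\rho_c$, this gives
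$$
\Lambda_{\mathcal C}/\Lambda_{\mathcal S}\le e^{-30r+R\|P\|+o(r)}\to0,
$$
a contradiction. So $z_j$ is bounded.

Fix $\tau>0$. If $i\in\mathcal C$ and $z_i\ge z_j+\tau$, then eventually $M_i-M_j\ge c_\tau r$ for a constant $c_\tau>0$. The quantity $s_i(1-s_i)(z_i-z_j)$ is bounded, so $\lambda_i(z_i-z_j)/\lambda_j\le Ce^{-c_\tau r}$. As $\tau$ is arbitrary,
$$
\frac1{\Lambda_{\mathcal C}}\sum_{i\in\mathcal C}\lambda_i(z_i-z_j)\to0 .
$$
Let $p_\zeta=\sum_{\mathcal C}\lambda_i\zeta_i$ be the component of $p$ in $\mathbb R^m$. The last expression equals $\|p_\zeta\|^2/\Lambda_{\mathcal C}-\min_{\mathcal C}\zeta_i^\top p_\zeta$. This is at least $c\|p_\zeta\|$, because $\mathrm{conv}\{\zeta_i\}$ contains a ball around zero. Hence $p_\zeta\to0$.

Every common test input therefore has logit $z_j+o(1)$ and signed output $M_j+o(r)$. This output is eventually positive by (2).

**Part (c).** Put $b=\rho/\rho_c$. The vector $(1-b)p^{\rm mm}+bP/\|P\|$ is feasible at level $(1-b)\Xi+30\rho$. Thus every training input satisfies
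$$
a_i^\top p^\rho\ge\Xi_\rho-30\rho\ge(1-b)\Xi.
$$
Every common test key is within distance $2\sigma$ of a training key, which proves the last claim. ∎

### B.3 Proof of Corollary 1

We use two known results about $N$ independent standard Gaussian vectors $G_i\in\mathbb R^m$ with $N/m\to\alpha$.

- **Gardner's formula [14, 15].** Fix $\kappa\ge0$. The probability that some unit vector $w$ has $G_i^\top w\ge\kappa$ for all $i$ tends to one if $\alpha\,\mathbb E(g+\kappa)_+^2<1$, and to zero if $\alpha\,\mathbb E(g+\kappa)_+^2>1$.
- **Wendel's formula [16].** The probability that $0$ is not in the interior of $\mathrm{conv}\{G_i\}$ is $2^{1-N}\sum_{k<m}\binom{N-1}{k}$.

The sample is regular with probability tending to one, $|\mathcal C|/m\to\alpha$ in probability, and $\rho>\|\mu_1\|/30\ge\rho_c$. Write $\zeta_i=\sigma G_i/\|G_i\|$. By duality,
$$
\hat\kappa=\max_{\|w\|\le1}\min_{i\in\mathcal C}\frac{\sqrt m}{\|G_i\|}G_i^\top w .
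$$
The factors $\sqrt m/\|G_i\|$ tend to one uniformly in probability. For $\alpha<2$ we conclude that $\hat\kappa\to\kappa(\alpha)>0$, and Theorem 2(a) applies. For $\alpha>2$, Wendel's probability tends to zero, and Theorem 2(b) applies. ∎

### B.4 Proof of Theorem 3

A regular sample has $n\ge3$, so $\sigma^2\le1/16$. All training and test keys have norm at most $A=\sqrt{17/16}$. The unit vector $p^\star=\mu_1+\mu_2$ satisfies $a_i^\top p^\star=1/2$ for all $i$.

Let $\Delta$ denote the change in one step. By (6), $p=\sum_i\lambda_ia_i$, where $\lambda_i(0)=0$ and
$$
\Delta\lambda_i=\eta'\,w_is_i(1-s_i)g_i .
$$
Here $\eta'=\eta$ for GD, and $\eta'=\eta/\|\nabla_p\mathcal L\|$ for NGD. The first step leaves $p$ unchanged, since all $g_i=0$. Let $\Lambda=\Lambda_{\mathcal S}+\Lambda_{\mathcal C}$ be the sum of the $\lambda_i$, split by group.

**Step 1: An invariant and its consequences.** We prove by induction that
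$$
\|v'\|\le Ah/7,\qquad \lambda_i\ge0\ \text{ for all } i,\qquad z_i\ge-3\ \text{ for } i\in\mathcal C. \tag{8}
$$
Suppose (8) holds at the current step. Then $s_i\ge0.0474$ on $\mathcal C$. In both groups we therefore have $\phi_i\ge0.8$ and $\phi_i\ge7s_i$. By (6), $\Delta h>0$ and $\|\Delta v'\|\le A\Delta h/7$, so the first condition persists.

Every training or test key $a$ has $|a^\top v'|\le A^2h/7\le h/6$. Consequently,
$$
|M_i-h\phi_i|\le\frac{h\phi_i}{42},\qquad M_i\ge0.78h,\qquad |g_i-2h|\le\frac h6\ \text{ on }\mathcal S,\qquad |g_i-38h|\le\frac h6\ \text{ on }\mathcal C. \tag{9}
$$
In particular $\Delta\lambda_i\ge0$, so the second condition persists.

For GD, $\Delta\Lambda\le\frac{39}4\eta he^{-0.78h}\le4.6\eta$. For NGD, $\Delta\Lambda=2\langle p^\star,\Delta p\rangle\le2\eta$. In both cases,
$$
\Delta\Lambda\le4.6\eta,\qquad |\Delta z_i|\le A^2\Delta\Lambda\le1/2. \tag{10}
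$$
The noise component of $p$ has norm at most $\sigma\Lambda$. Thus any two common inputs, training or test, have logits $z,z'$ with
$$
|z-z'|\le2\sigma^2\Lambda. \tag{11}
$$

**Step 2: Common training logits stay above $-3$.** If all of them are at least $-5/2$, then (10) preserves the third condition. Otherwise, choose $j\in\mathcal C$ with $z_j<-5/2$. It suffices to show $\Delta\Lambda_{\mathcal C}\ge\Delta\Lambda_{\mathcal S}$, because then every $i\in\mathcal C$ has
$$
\Delta z_i\ge(1-\sigma^2)\Delta\Lambda_{\mathcal C}-\tfrac12\Delta\Lambda_{\mathcal S}\ge0 .
$$
Let $\bar w=\max_{\mathcal S}w_i$. By (9), a common input with $z_i\in[-3,-2]$ has $M_i\le3.7h$, whereas rare inputs have signed outputs at least $4.8h$. Such a common input has $w_i\ge\bar w$ and $s_i(1-s_i)\ge0.045$, so
$$
\Delta\lambda_i\ge1.7\,\eta'\bar wh .
$$
Each rare input $k$ has
$$
\Delta\lambda_k\le\tfrac{13}6\,\eta'\bar wh\,\min\big(\tfrac14,\,e^{-\mu_1^\top p}\big).
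$$

- **Case 1: $\Lambda\le1/(4\sigma^2)$.** By (11), every common logit lies in $[-3,-2]$. Since $|\mathcal C|\ge|\mathcal S|$, we get $\Delta\Lambda_{\mathcal C}\ge\Delta\Lambda_{\mathcal S}$.
- **Case 2: $\Lambda>1/(4\sigma^2)$.** We have $\mu_1^\top p+z_j=(p^\star+\zeta_j)^\top p\ge(1/2-\sigma^2)\Lambda\ge\Lambda/4$. Hence $\mu_1^\top p\ge1/(16\sigma^2)\ge\log2n$. This gives $\Delta\Lambda_{\mathcal S}\le\frac{13}{12}\eta'\bar wh\le\Delta\lambda_j$.

This completes the induction.

**Step 3: Proof of (a) and (b).** We have $h>0$ for $t\ge1$, so (9) gives zero training error. For NGD,
$$
\Delta h\ge\frac{\eta}{\sqrt{1+A^2/49}}\ge0.9\eta.
$$
For GD, if $h$ were bounded, then the $w_i$ and hence $\Delta h$ would be bounded below, a contradiction. So $h\to\infty$ in both cases, and the loss tends to zero by (9).

Rare test inputs are correct for all $t\ge1$. A common test input with logit $z$ and attention weight $s$ has signed output between $h[(38-\frac16)s-1]$ and $h[(38+\frac16)s-1]$. Therefore
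$$
\text{it is correct if } z\ge-3.5,\qquad\text{and wrong if } z\le-4. \tag{12}
$$
For $t\le1/(20\eta\sigma^2)$, (10) gives $\Lambda\le1/(4\sigma^2)$. Then (8) and (11) give $z\ge-3.5$, which proves (b).

**Step 4: The iterates stay near the ray through $P$.** Set $E=p-\Lambda_{\mathcal S}P$. Then
$$
\Delta E=-\beta\,\Delta\Lambda_{\mathcal S}\,(\mu_2+u)+\sum_{i\in\mathcal C}\Delta\lambda_i\,a_i,\qquad \tfrac8{17}\le\beta\le\tfrac12.
$$
By (7) and (8), $E^\top(\mu_2+u)=p^\top(\mu_2+u)\ge-3$, and $E^\top a_i\le z_i$ on $\mathcal C$. By (10), $\|\Delta E\|^2\le A^2(\Delta\Lambda)^2\le\Delta\Lambda$. Hence
$$
\Delta(\|E\|^2)\le4\Delta\Lambda+2H,\qquad H:=\sum_{i\in\mathcal C}\Delta\lambda_i\,(z_i)_+ . \tag{13}
$$
Since $2E^\top p^\star=\Lambda-(1+\beta)\Lambda_{\mathcal S}$ and $\|P\|\le1$, we also have
$$
\Big\|p-\frac{\Lambda}{1+\beta}P\Big\|\le3\|E\|. \tag{14}
$$

To bound $H$, fix a rare input $k$. If $i\in\mathcal C$ and $z_i>0$, then $\phi_i\ge18$. By (9), $M_i-M_k\ge10h$, so $w_i\le2e^{-10h}w_k$. Using $s_i(1-s_i)z_i\le1$ and $g_i\le39h$, we obtain
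$$
H\le78\,n\,\eta'w_k\,he^{-10h}. \tag{15}
$$

- **GD.** Here $\eta w_k\le\Delta h/5$, so $H\le16\,n\,he^{-10h}\Delta h$. The sequence $h$ increases with steps at most $37\eta$. Comparison with an integral gives $\sum_tH<\infty$.

  Moreover, $\Lambda\to\infty$. Otherwise all logits would be bounded, so (6) and (9) would give $\Delta\Lambda\ge ch\Delta h$, whose sum diverges. By (13), $\|E\|=O(\sqrt\Lambda)$.

- **NGD.** Here $h\ge0.9\eta t$ and $\|p\|\le\eta t$. For $t\ge1$ we have $\Delta\Lambda\ge\Delta\lambda_k\ge\eta'w_khe^{-\eta t}/4$. Combining (15) with the trivial bound $z_i\le A\eta t$ gives
$$
H\le\min\big(312\,ne^{-8\eta t},\,A\eta t\big)\,\Delta\Lambda\le C(\log n)\,\Delta\Lambda .
$$
  By (13), $\|E\|^2\le C\Lambda\log n$, with $C$ absolute. Every step after the first has $\|\Delta p\|=\eta$, so $\Lambda\ge\eta(t-1)/A$.

**Step 5: Proof of (c) and (d).** By (7) and (14), the logit $z$ of a common test input satisfies
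$$
\Big|z-\frac{\beta\Lambda}{1+\beta}\big(\zeta^\top u-\|u\|^2\big)\Big|\le3A\|E\| .
$$
For both algorithms, $\Lambda\to\infty$ and $\|E\|=o(\Lambda)$. So $z\to\pm\infty$ according to the sign of $\zeta^\top u-\|u\|^2$, which is almost surely nonzero. Now (12) proves (c).

For NGD, suppose that $\zeta^\top u\le(1-\tau)\|u\|^2$. This event has probability $\Phi_m((1-\tau)\hat\kappa)$. Since $\beta/(1+\beta)\ge1/4$,
$$
z\le-\tfrac14\Lambda\tau\|u\|^2+C\sqrt{\Lambda\log n}.
$$
The right side is at most $-4$ once $\eta t\ge C'\log n/(\tau^2\|u\|^4)$, for a large absolute constant $C'$. Substituting $\|u\|=\sigma\hat\kappa/\sqrt m$ and using (12) proves (d). ∎

## C Addendum to Section 4

### C.1 Proof of Theorem 4

Index the training copies by $i$. Their key differences are $\tilde a_{it}=(a_{it},\,\zeta_{i1}-\zeta_{it})$. The slacks are unchanged and Assumption A still holds. The direction $p^\infty$ is that of the minimum-norm vector with $\tilde a_{it}^\top p\ge1$ on $\mathcal S$ and $\tilde a_{it}^\top p\ge0$ elsewhere.

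Let $\tilde p$ be the minimum-norm vector satisfying only the constraints on $\mathcal S$. Since $(p^{\mathcal S},0)$ is feasible, $\|\tilde p\|\le\|p^{\mathcal S}\|$. By the KKT conditions, $p^{\mathcal S}$ is a nonnegative combination of the $a_{it}$ with $i\in\mathcal S$, and its coefficients sum to $\|p^{\mathcal S}\|^2$. Hence
$$
\langle\tilde p,(p^{\mathcal S},0)\rangle\ge\|p^{\mathcal S}\|^2\big(1-2\sigma\|p^{\mathcal S}\|\big),\qquad\text{so}\qquad \|\tilde p-(p^{\mathcal S},0)\|^2\le4\sigma\|p^{\mathcal S}\|^3 .
$$
Every training or test logit under $\tilde p$ is thus within $O(\sqrt\sigma)$ of the corresponding noiseless logit under $p^{\mathcal S}$. This holds uniformly over the noise vectors and the numbers of copies.

**Part (a).** For small $\sigma$, all these logits are positive. Then $\tilde p$ solves the relaxed problem and selects every relevant token.

**Part (b).** For small $\sigma$, the vector $\tilde p$ violates a zero-margin constraint, whatever the noise vectors are. The relaxed solution is $\sum\lambda_{it}\tilde a_{it}$, where $\lambda$ solves
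$$
\max_{\lambda\ge0}\ \sum_{i\in\mathcal S,\,t\ge2}\lambda_{it}-\tfrac12\lambda^\top Q\lambda
$$
and $Q$ is the Gram matrix of the $\tilde a_{it}$.

As $m\to\infty$, $Q$ converges in probability to the Gram matrix $\bar Q$ obtained from exactly orthogonal noise vectors. Since $\bar Q\succeq\sigma^2I$, the maximizer $\lambda$ converges in probability to the unique maximizer $\bar\lambda$ for $\bar Q$.

Some $\bar\lambda_{it}$ with $i\notin\mathcal S$ is positive. Otherwise, for orthogonal noise, the relaxed solution would equal $\tilde p$, which is infeasible. Put $\bar p=\sum_{j,t'}\bar\lambda_{jt'}a_{jt'}$. Complementary slackness at this pair $(i,t)$ reads
$$
0=(\bar Q\bar\lambda)_{it}=a_{it}^\top\bar p+\sigma^2\Big(\bar\lambda_{it}+\sum_{t'\ge2}\bar\lambda_{it'}\Big).
$$
Therefore $a_{it}^\top\bar p<0$. The relaxed solution has bounded norm, so its inner product with fresh noise tends to zero in probability. On a fresh copy of the pattern of input $i$, the logit of the relevant token against token $t$ thus converges in probability to $a_{it}^\top\bar p<0$. ∎

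### C.2 Proof of Theorem 5

We use two standard bounds for independent copies $\xi_1,\dots,\xi_n$ of a random vector $\xi\in\mathbb R^d$ with $\|\xi\|\le B$. Each holds with probability at least $1-\delta$ and an absolute constant $C$.

- **Margin bound [17].** Fix $\gamma\in(0,B]$. Every unit vector $w$ with $\min_i\xi_i^\top w\ge\gamma$ satisfies $\mathbb P(\xi^\top w\le0)\le C\big((B/\gamma)^2\log^2n+\log(1/\delta)\big)/n$.
- **VC bound [18].** Every $w$ with $\min_i\xi_i^\top w\ge0$ satisfies $\mathbb P(\xi^\top w<0)\le C\big(d\log n+\log(1/\delta)\big)/n$.

**Parts (a) and (b).** By Theorem 1, a test input is eventually classified correctly if $y_1^\top v^{\rm mm}>0$ and $a_t^\top p^\rho>0$ for all $t\ge2$. Since $\Gamma\ge\Gamma_0$, the margin bound controls the probability that the first condition fails.

Under the hypothesis of (a), every training input has
$$
a_{it}^\top p^\rho\ge\Xi_\rho-\rho\delta_{\max}\ge\tau\Xi_0,
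$$
so the margin bound applies for each $t$. For general $\rho$ we still have $a_{it}^\top p^\rho\ge0$. The VC bound then applies for each $t$, and the remaining failures are ties. Taking $\delta=1/(2nT)$ and a union bound proves both parts.

**Part (c).** Use Definition 1 with
$$
\mu_1=(1,1),\qquad \mu_2=(1,-2/\tau),\qquad \sigma=1,\qquad 1-\varepsilon=\frac{\min(n,m)}{2n}.
$$
The vectors $e_0$ and $(1,0)$ show that this distribution is $(41/\tau,7,1)$-separable.

By a Chernoff bound, $|\mathcal C|>m$ has probability at most $e^{-\min(n,m)/6}$. The same bound holds for $\mathcal C=\emptyset$ and for the absence of each rare label. Outside these four events, the sample is regular and the $\zeta_i$ are almost surely linearly independent. Hence $u\ne0$ and $\delta_{\max}=30$.

Since $P$ is the projection of $\mu_1$ onto $(\mu_2+u)^\perp$,
$$
\|P\|\le\big\|\mu_1+\tfrac\tau2(\mu_2+u)\big\|\le1+\tau .
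$$
Thus $\rho\,\delta_{\max}\ge1+\tau$ implies $\rho\ge\rho_c$. Ties have probability zero by (7), and Theorem 2(a) gives
$$
\lim\mathrm{Err}=(1-\varepsilon)\Phi_m(\hat\kappa)\ge\frac{1-\varepsilon}2=\frac14\min\Big(1,\frac mn\Big).\qquad ∎
$$
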